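\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rin}{r_{\mathrm{in},j}}

\title{Sharp convergence bounds for the inner iterations\\
of the JD-V method for Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JD-V variant of the Jacobi--Davidson method projects its correction
equation against approximate eigenvectors of a whole eigenvalue cluster and
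solves it by MINRES. The known bound for these inner iterations requires the
approximate eigenspace to be accurate on a scale set by the norm of the shifted
matrix, and its convergence factor deteriorates with the error. Both defects are
removed here, for unpreconditioned MINRES in exact arithmetic. A weaker condition
on the largest canonical angle is derived; for a cluster consisting of the
eigenvalues nearest the target, it admits every angle up to $45^\circ$.
Under this condition, MINRES is proved to have the convergence factor of
\emph{exact} deflation, and the errors enter only a prefactor that is an explicit
product over the canonical angles. In the worst case over matrices, subspaces
and right-hand sides with given spectral intervals, the condition is necessary,
the prefactor is asymptotically exact for extreme clusters, and it is so for
interior clusters up to a factor that tends to one with the relative gap.
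The best bound that uses only the largest angle and holds for all cluster sizes
is also determined.
\end{abstract}

\section{Introduction}\label{sec:1}
Consider a Hermitian matrix $A\in\mathbb{C}^{n\times n}$ with eigenvalues
$\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$,
numbered by increasing distance from a target $\tau\in\mathbb{R}$. Suppose that
the first $m$ eigenvalues form a cluster, in the sense that
\begin{equation}\label{standard}
\eta:=|\lambda_m-\tau|\;<\;\alpha:=|\lambda_{m+1}-\tau|\;<\;\beta:=|\lambda_n-\tau|.
\end{equation}
The eigenpairs in the cluster are to be computed.

The Jacobi--Davidson (JD) method \cite{SV} spends most of its work on a
correction equation, commonly solved by MINRES \cite{PS}, and a tight cluster
makes this equation ill conditioned. Building on joint work with Jia on singular
value computations \cite{HJ}, Huang \cite{Huang} proposes the JD-V method, whose
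correction equation is projected against $m$ Ritz vectors rather than one. Let
$\phi_1\ge\dots\ge\phi_m$ be the canonical angles between their span and that of
$x_1,\dots,x_m$. If all the angles vanish, which we call exact deflation, the
condition number is $\kappa=\beta/\alpha$. The main theorem of \cite{Huang}
assumes that $\delta_m:=3\beta\sin^2\phi_1<\alpha$ and bounds the MINRES residuals
in terms of $(\beta+\delta_m)/(\alpha-\delta_m)$. It thus requires
$\sin\phi_1<(3\kappa)^{-1/2}$, and its convergence factor tends to one as this
limit is approached.

Inexact deflation has also been studied for other Krylov solvers. For positive
definite systems, Kahl and Rittich \cite{KR} bound the effective condition number
of deflated CG by the largest angle, and Diouane et al.\ \cite{DGMO} analyze
deflated CG for perturbed systems. Sifuentes, Embree and Morgan \cite{SEM} and
Blechta \cite{Blechta} treat GMRES under perturbations of the matrix.
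It is classical that a few outlying eigenvalues merely delay convergence; see
Axelsson and Lindskog \cite{AL} and, for bounds from potential theory, Beckermann
and Helart \cite{BH}. Christiansen, Simon and Zinchenko \cite{CSZ} bound minimal
residual polynomials on real sets by sums of values of a Green's function.
To apply such results to JD-V, one must control the combined effect of all the
eigenvalues that an inexact projection creates in the spectral gap. To our
knowledge, no sharp estimate of this effect in terms of the angles has been given
for interior clusters.

We prove such an estimate (Theorem~\ref{thm:det}) and use it to strengthen the
main theorem of \cite{Huang}. In the setting \eqref{standard}, our only
hypothesis is $\eta\sin^2\phi_1<\alpha\cos^2\phi_1$. It does not involve $\beta$,
and it holds whenever $\phi_1\le\pi/4$. Under it, the residual of the $j$th
MINRES step for an interior cluster satisfies
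\begin{equation}\label{introbound}
\frac{\|\rin\|}{\|r_1\|}\le
2\left(\prod_{i=1}^m\frac{1+\omega_i}{1-\omega_i}\right)^{\kappa/\sqrt{\kappa^2-1}}
\left(\frac{\kappa-1}{\kappa+1}\right)^{(j-1)/2},\qquad
\omega_i=\sin\phi_i\sqrt{1+\frac{\eta^2}{\alpha^2}\tan^2\phi_i},
\end{equation}
where $r_1$ is the initial residual. The convergence factor is that of exact
deflation. Theorem~\ref{thm:main} gives the general result, which covers extreme
clusters and unsymmetric spectral intervals. It also contains a second bound,
independent of $m$, that is at least as good as the one in \cite{Huang} at every
step. Theorem~\ref{thm:sharp} shows that the hypothesis cannot be weakened and
states in what sense each bound is attained. All our results concern
unpreconditioned inner iterations in exact arithmetic; the outer iterations are
not analyzed.

The paper proceeds as follows. Section~\ref{sec:2} recalls the correction
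equation of JD-V and fixes our assumptions. Section~\ref{sec:3} analyzes the
spectrum of its coefficient matrix and establishes the new bounds.
Section~\ref{sec:4} is devoted to their sharpness, section~\ref{sec:5} evaluates
them on an example, and section~\ref{sec:6} draws conclusions.
Throughout, $s_1(Z)\ge s_2(Z)\ge\cdots$ are the singular values of $Z$, extended
by zeros, $\spec Z$ is its spectrum, and $\preceq$ is the positive semidefinite
order. Sums over a spectrum count multiplicities.

\section{The correction equation of JD-V}\label{sec:2}
Let $(\theta_i,\tilde x_i)$, $i=1,\dots,m$, be Ritz pairs of $A$ from the current
search subspace, with $\theta_1$ nearest to $\tau$ and with orthonormal
$\widetilde X_m=[\tilde x_1,\dots,\tilde x_m]$. The residual
$r_1=A\tilde x_1-\theta_1\tilde x_1$ is orthogonal to $\widetilde X_m$. JD-V
expands the subspace by an approximate solution of
\begin{equation}\label{correction}
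(I-\widetilde X_m\widetilde X_m^*)(A-\tau I)(I-\widetilde X_m\widetilde X_m^*)t=-r_1,
\qquad t\perp\widetilde X_m .
\end{equation}
Our upper bounds hold for any column-orthonormal $\widetilde X_m$ and any nonzero
$r_1\perp\widetilde X_m$.

Put $N=n-m$, complete $\widetilde X_m$ to a unitary matrix
$[\widetilde X_m,\widetilde Y_m]$, and let
$B=\widetilde Y_m^*(A-\tau I)\widetilde Y_m$. Denote by $\Pi_j$ the polynomials $p$
of degree at most $j$ with $p(0)=1$, and for a compact set $\Sigma\subset\mathbb{R}$
write
\[
\RR_j(\Sigma)=\min_{p\in\Pi_j}\max_{\sigma\in\Sigma}|p(\sigma)|.
\]
When started from zero, MINRES for \eqref{correction} has residual norms
\begin{equation}\label{minmax}
\|\rin\|=\min_{p\in\Pi_j}\|p(B)\widetilde Y_m^*r_1\|\le\RR_j(\spec B)\,\|r_1\|;
\end{equation}
see \cite[Theorem~3.1]{Huang}. For given $B$ and $j$, equality holds for some
right-hand side \cite[Section~3.1]{Greenbaum}, \cite{GG}.
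In the notation \eqref{standard}, the result to be improved reads as follows.

\begin{theorem}[{\cite[Theorem~3.4]{Huang}}]\label{thm:huang}
Suppose that $\delta_m=3\beta\sin^2\phi_1<\alpha$, and let
$\kappa_\delta=(\beta+\delta_m)/(\alpha-\delta_m)$. Then $\|\rin\|/\|r_1\|$ is at most
\[
2\left(\frac{\sqrt{\kappa_\delta}-1}{\sqrt{\kappa_\delta}+1}\right)^{j}
\qquad\text{or}\qquad
2\left(\frac{\kappa_\delta-1}{\kappa_\delta+1}\right)^{\lfloor j/2\rfloor},
\]
according as $\lambda_{m+1},\dots,\lambda_n$ lie on one side or on both sides of $\tau$.
\end{theorem}

We work with a more flexible description of the spectrum. Assume that the
eigenvalues can be numbered so that
\begin{equation}\label{assume}
\lambda_i-\tau\in[-\eta_1,\eta_2]\quad(i\le m),\qquad
\lambda_i-\tau\in\EE\quad(i>m),
\end{equation}
in one of the following two cases.
\begin{itemize}
\item \emph{Extreme case:} $\EE=[\alpha_2,\beta_2]$, where $\eta_1\ge0$ and
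$0\le\eta_2<\alpha_2<\beta_2$.
\item \emph{Interior case:} $\EE=[-\beta_1,-\alpha_1]\cup[\alpha_2,\beta_2]$, where
$0\le\eta_k<\alpha_k<\beta_k$ for $k=1,2$.
\end{itemize}
A cluster of largest eigenvalues is covered by passing to $-A$ and $-\tau$.
Under \eqref{standard}, one may take $\eta_k=\eta$, $\alpha_k=\alpha$ and
$\beta_k=\beta$; we call this the \emph{standard choice}.

Let $X_m=[x_1,\dots,x_m]$ and $Y_m=[x_{m+1},\dots,x_n]$. By the polar decomposition
of $Y_m^*\widetilde Y_m$, the basis $\widetilde Y_m$ can be chosen such that
$\widetilde Y_m=X_mF+Y_mC$ with $C=(I-F^*F)^{1/2}$. Here $F\in\mathbb{C}^{m\times N}$
and $s_i(F)=\sin\phi_i$. Consequently,
\begin{equation}\label{form}
B=CDC+F^*LF,\qquad L=X_m^*(A-\tau I)X_m,\quad D=Y_m^*(A-\tau I)Y_m .
\end{equation}
Conversely, let $L$ and $D$ be Hermitian with spectra in $[-\eta_1,\eta_2]$ and
$\EE$, and let $\|F\|\le1$. Then the \emph{triple} $(L,D,F)$ arises in this way from
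$A=\tau I+\diag\{L,D\}$ and $\widetilde Y_m=[F^*,C]^*$.

\section{Convergence analysis of MINRES}\label{sec:3}
Our hypothesis on the accuracy of $\widetilde X_m$ is
\begin{equation}\label{cond}
\begin{aligned}
\tilde\alpha_2&:=\alpha_2\cos^2\phi_1-\eta_1\sin^2\phi_1>0,
&&\text{and, in the interior case, also}\\
\tilde\alpha_1&:=\alpha_1\cos^2\phi_1-\eta_2\sin^2\phi_1>0 .
\end{aligned}
\end{equation}
It implies that $\phi_1<\pi/2$, so that $C$ is nonsingular. Let $\widetilde\EE$ be
the set obtained from $\EE$ by replacing each $\alpha_k$ with $\tilde\alpha_k$.
For $i=1,\dots,m$, define $\omega_i\ge0$ by
\begin{align}
\omega_i^2&=\frac{\beta_2(\alpha_2-\hat\sigma_i)}{\alpha_2(\beta_2-\hat\sigma_i)},
\qquad \hat\sigma_i=\alpha_2\cos^2\phi_i-\eta_1\sin^2\phi_i
&&\text{(extreme case)},\label{omegaE}\\
\omega_i^2&=q_i\sin^2\phi_i,\qquad
q_i=\max_{-\eta_1\le d\le\eta_2}
\left(1+\frac{d}{\alpha_1}-\frac{d}{\alpha_2}+\frac{d^2\tan^2\phi_i}{\alpha_1\alpha_2}\right)
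&&\text{(interior case)}.\label{omegaI}
\end{align}
By convexity, the maximum in \eqref{omegaI} is attained at an endpoint. In both
cases $\omega_i$ is a continuous increasing function of $\phi_i$, and \eqref{cond}
gives $\omega_i<1$. For \eqref{omegaI}, the last assertion follows from
\[
1-\omega_i^2=\cos^2\phi_i\min_{-\eta_1\le d\le\eta_2}
\left(1+\frac{d\tan^2\phi_i}{\alpha_2}\right)\left(1-\frac{d\tan^2\phi_i}{\alpha_1}\right).
\]
The effect of the errors will be measured by
\begin{equation}\label{Gamma}
\Gamma=\prod_{i=1}^m\frac{1+\omega_i}{1-\omega_i},\qquad\text{that is,}\qquad
\log\Gamma=2\sum_{i=1}^m\artanh\omega_i .
\end{equation}

\subsection{The spectrum of the coefficient matrix}\label{subsec:spec}
In \cite{Huang}, $B$ is regarded as an additive perturbation of $D$, which brings
$\|D\|$ into the estimates. We instead regard $CDC$ as a congruence, in the spirit
of Ostrowski's theorem \cite{Ostrowski}. In the extreme case, bounds of the following
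kind are known from the theory of Ritz values; see \cite{KA} and the references therein.

\begin{theorem}\label{thm:encl}
Under \eqref{assume} and \eqref{cond}, we have $\spec B\subset\widetilde\EE$.
In the extreme case, the $i$th smallest eigenvalue of $B$ is at least
$\hat\sigma_i$ for $i\le m$ and at least $\alpha_2$ for $i>m$.
\end{theorem}

\begin{proof}
For a unit vector $v$, we have $\|Cv\|^2+\|Fv\|^2=1$. Hence \eqref{form} gives
$\min\{\min\EE,-\eta_1\}\le v^*Bv\le\beta_2$, which yields the outer endpoints of
$\widetilde\EE$. Let $\mathcal V_+$ and $\mathcal V_-$ be the invariant subspaces of
$D$ for its positive and negative eigenvalues. For a unit vector
$v\in C^{-1}\mathcal V_+$,
\begin{equation}\label{quad}
v^*Bv\ge\alpha_2\|Cv\|^2-\eta_1\|Fv\|^2
=\alpha_2-(\alpha_2+\eta_1)\|Fv\|^2\ge\tilde\alpha_2 .
\end{equation}
In the interior case, $v^*Bv\le-\tilde\alpha_1$ holds in the same way for unit
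vectors in $C^{-1}\mathcal V_-$. The dimensions of the two subspaces add up to $N$,
so the Courant--Fischer theorem proves the inclusion. In the extreme case,
\eqref{quad} holds for all unit $v$. Thus
$B\succeq\alpha_2I-(\alpha_2+\eta_1)F^*F$, and the second assertion follows.
\end{proof}

In the interior case, the projection can create eigenvalues on both sides of the
origin, and a single inexact vector can create two. The next theorem bounds their
total effect. Set
\[
\mu_0=\frac12\left(\frac1{\alpha_2}-\frac1{\alpha_1}\right),\qquad
\rho=\frac12\left(\frac1{\alpha_2}+\frac1{\alpha_1}\right),\qquad
g_0(\mu)=\arcosh\max\left\{1,\frac{|\mu-\mu_0|}{\rho}\right\}.
\]
On the real line, $g_0$ is the Green's function of
$[\mu_0-\rho,\mu_0+\rho]=[-1/\alpha_1,1/\alpha_2]$. In particular, $g_0(1/\sigma)=0$
for $\sigma\in\EE$. The sum below is of the type that occurs in the critical
Lieb--Thirring inequality for Jacobi matrices \cite{HS}, but our proof does not use
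that inequality.

\begin{theorem}\label{thm:det}
In the interior case, under \eqref{assume} and \eqref{cond},
\begin{equation}\label{LT}
\sum_{\sigma\in\spec B}g_0(1/\sigma)\le\log\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
The matrix $U=\rho^{-1}(D^{-1}-\mu_0I)$ is Hermitian with $\|U\|\le1$. Slightly
decreasing $\alpha_1$ and $\alpha_2$ preserves the hypotheses, and both sides of
\eqref{LT} depend continuously on them. We may therefore assume that $\|U\|<1$. Put
\[
T=FC^{-1},\qquad K=T^*LT,
\]
so that $B=C(D+K)C$ and $s_i(T)=\tan\phi_i$.

\emph{Step 1: dilation.} Let $V=(I-U^2)^{1/2}$ and form the Halmos dilation \cite{Halmos}
\begin{equation}\label{dilation}
J=\begin{bmatrix}U&V\\V&-U\end{bmatrix},\qquad
\widehat D=(\mu_0I+\rho J)^{-1}.
\end{equation}
Since $J$ is Hermitian and unitary, $\spec\widehat D\subset\{-\alpha_1,\alpha_2\}$.
With $\widehat F=[F,0]$, $\widehat C=\diag\{C,I\}$ and $\widehat K=\diag\{K,0\}$, the
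triple $(L,\widehat D,\widehat F)$ has the same angles as $(L,D,F)$, and its
coefficient matrix is
\[
\widehat B=\widehat C\widehat D\widehat C+\widehat F^*L\widehat F
=\widehat C(\widehat D+\widehat K)\widehat C .
\]
This matrix is nonsingular by Theorem~\ref{thm:encl}, and
$-\alpha_1I\preceq\widehat B\preceq\alpha_2I$. Hence the Hermitian matrix
\begin{equation}\label{defM}
M=\rho^{-1}(\widehat B^{-1}-\mu_0I)
\end{equation}
satisfies $M^2\succeq I$. Let $G=(\widehat D+\widehat K)^{-1}$, and partition all
matrices of order $2N$ into blocks of order $N$. The first block column of
$G(I+\widehat K\widehat D^{-1})=\widehat D^{-1}$ reads
\[
G_{11}(I+KD^{-1})=D^{-1},\qquad G_{21}(I+KD^{-1})=\rho V .
\]
Therefore $G_{11}=(D+K)^{-1}$, and $G_{21}$ is nonsingular. Since
$\widehat B^{-1}=\widehat C^{-1}G\widehat C^{-1}$, we have
\[
\rho M_{11}=B^{-1}-\mu_0I,\qquad \rho M_{21}=G_{21}C^{-1},\qquad
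\rho M_{22}=G_{22}-\mu_0I .
\]
Introduce the Hermitian matrix $S=M(I-M^{-2})^{1/2}$ and put $Z=M+S$. Then
$M^2-S^2=I$ and $Z^{-1}=M-S$. An eigenvalue $\nu$ of $M$ corresponds to an eigenvalue
of $Z$ of modulus $\exp(\arcosh|\nu|)$. Since $s_k(M_{11})\le s_k(M)$ for all $k$,
\begin{equation}\label{step1}
\sum_{\sigma\in\spec B}g_0(1/\sigma)=\sum_{k=1}^N\arcosh\max\{1,s_k(M_{11})\}
\le\log|\det Z| .
\end{equation}

\emph{Step 2: an identity for the blocks of $M$.} From $G\widehat D=I-G\widehat K$,
we obtain $\rho(I-G\widehat K)J=G-\mu_0(I-G\widehat K)$. The second block row of this
relation is
\[
\rho\,[-G_{21}K,\;I]\,J=[\,G_{21}(I+\mu_0K),\;\rho M_{22}\,].
\]
Multiply each side by its conjugate transpose and use $JJ^*=I$ and
$G_{21}=\rho M_{21}C$. This gives
\[
I-M_{22}^2=M_{21}C\bigl((I+\mu_0K)^2-\rho^2K^2\bigr)CM_{21}^* .
\]
Now $\rho^2-\mu_0^2=1/(\alpha_1\alpha_2)$, $C^2=I-F^*F$ and $TC=F$. Therefore
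\begin{equation}\label{identity}
I-M_{22}^2=M_{21}(I-F^*QF)M_{21}^*,\qquad
Q=I+\frac{L}{\alpha_1}-\frac{L}{\alpha_2}+\frac{LTT^*L}{\alpha_1\alpha_2}.
\end{equation}
The $(2,2)$ block of $S^2=M^2-I$ then yields
\[
S_{21}S_{21}^*\preceq S_{21}S_{21}^*+S_{22}^2
=M_{21}M_{21}^*+M_{22}^2-I=M_{21}F^*QFM_{21}^* .
\]
In other words, $\Omega=M_{21}^{-1}S_{21}$ satisfies
\begin{equation}\label{Omega}
\Omega\Omega^*\preceq F^*QF .
\end{equation}

\emph{Step 3: the eigenvalues of $\Omega$.} The matrix $Q$ is positive definite,
because $1+d/\alpha_1-d/\alpha_2>0$ for $-\alpha_1<d<\alpha_2$. For each $i\le m$, we
have $TT^*\preceq(\tan^2\phi_i)I+P_i$ for some $P_i\succeq0$ of rank less than $i$.
By \eqref{omegaI}, it follows that $Q\preceq q_iI+LP_iL/(\alpha_1\alpha_2)$, and hence
$s_i(Q)\le q_i$. Let $z_1,z_2,\dots$ be the eigenvalues of $\Omega$, ordered by
decreasing modulus and extended by zeros. By \eqref{Omega}, $z_i=0$ for $i>m$.
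Weyl's product inequality, \eqref{Omega} and Horn's product inequality
\cite[Theorems~3.3.2 and~3.3.4]{HoJo} give, for $k=1,\dots,m$,
\[
\prod_{i=1}^k|z_i|\le\prod_{i=1}^ks_i(\Omega)\le\prod_{i=1}^ks_i(Q^{1/2}F)
\le\prod_{i=1}^k\sqrt{q_i}\,\sin\phi_i=\prod_{i=1}^k\omega_i .
\]
In particular, $|z_i|<1$. These product inequalities imply that
$\sum_i|z_i|^l\le\sum_i\omega_i^l$ for every $l>0$ \cite[Corollary~3.3.10]{HoJo}.
Since the power series of $\artanh$ has nonnegative coefficients,
\begin{equation}\label{step3}
\prod_{i=1}^m\frac{1+|z_i|}{1-|z_i|}\le\Gamma .
\end{equation}

\emph{Step 4: the determinant of $Z$.} Observe that
\[
Z\begin{bmatrix}I&(Z^{-1})_{11}\\0&(Z^{-1})_{21}\end{bmatrix}
=\begin{bmatrix}Z_{11}&I\\Z_{21}&0\end{bmatrix},
\]
where $Z_{21}=M_{21}(I+\Omega)$ and $(Z^{-1})_{21}=M_{21}(I-\Omega)$. Taking
determinants and using \eqref{step3}, we find
\[
|\det Z|=\frac{|\det(I+\Omega)|}{|\det(I-\Omega)|}
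=\prod_{i=1}^m\left|\frac{1+z_i}{1-z_i}\right|\le\Gamma .
\]
Together with \eqref{step1}, this proves \eqref{LT}.
\end{proof}

\subsection{Residual polynomials in the presence of outliers}\label{subsec:poly}
For a set $\Sigma$ not containing zero, write $\Sigma^{-1}=\{1/\sigma:\sigma\in\Sigma\}$.
Let $g$ be the Green's function of the complement of $\EE^{-1}$ with pole at infinity,
extended by zero on $\EE^{-1}$. If $w$ is the equilibrium measure and $c$ the capacity
of $\EE^{-1}$, then \cite{Ransford}
\begin{equation}\label{potential}
g(\zeta)=\int\log|\mu-\zeta|\,dw(\mu)-\log c,\qquad\zeta\in\mathbb{C}.
\end{equation}
On the real line, $g$ increases with the distance from the convex hull of $\EE^{-1}$,
and $g$ decreases when the set is enlarged. Put $\gamma=g(0)>0$. Then $e^{-\gamma}$ is
the asymptotic convergence factor of $\EE$, that is, the factor for exact deflation
\cite{CSZ,Fischer}. We need two more constants, $h$ and $\chi$.

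In the extreme case, we set $h=0$ and $\chi=1$. Here
\begin{equation}\label{greenE}
\gamma=2\artanh\sqrt{\frac{\alpha_2}{\beta_2}},\qquad
g(1/\sigma)=2\artanh\sqrt{\frac{\beta_2(\alpha_2-\sigma)}{\alpha_2(\beta_2-\sigma)}}
\quad(0<\sigma\le\alpha_2).
\end{equation}

In the interior case, we have $g\ge g_0$, and we set
\[
h=\max_{-1/\beta_1\le\mu\le1/\beta_2}g(\mu),\qquad
\chi=\sup_{\mu\in\mathbb{R}\setminus[-1/\alpha_1,1/\alpha_2]}\frac{g(\mu)}{g_0(\mu)} .
\]
Let $\mu_*$ be the point at which $h$ is attained. The classical formula for two
intervals \cite{Fischer,Widom} states that, for real $\mu\notin\EE^{-1}$,
\[
|g'(\mu)|=\frac{|\mu-\mu_*|}
{\sqrt{|(\mu+1/\alpha_1)(\mu+1/\beta_1)(\mu-1/\beta_2)(\mu-1/\alpha_2)|}} .
\]
Outside $[-1/\alpha_1,1/\alpha_2]$, we therefore have
$g'/g_0'=|\mu-\mu_*|/\sqrt{(\mu+1/\beta_1)(\mu-1/\beta_2)}$. Both $g$ and $g_0$ vanish
at the endpoints of this interval, and $-1/\beta_1<\mu_*<1/\beta_2$. Integration gives
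\[
1\le\chi\le\max_{\{k,l\}=\{1,2\}}\sqrt{\frac{1+\alpha_k/\beta_l}{1-\alpha_k/\beta_k}} .
\]
For symmetric intervals with $\kappa=\beta_k/\alpha_k$, we have $\mu_*=0$, and the
substitution $\mu\mapsto\mu^2$ reduces $\EE^{-1}$ to one interval. This yields
\begin{equation}\label{greenS}
h=\gamma=\frac12\log\frac{\kappa+1}{\kappa-1},\qquad
\chi=\frac{\kappa}{\sqrt{\kappa^2-1}} .
\end{equation}
In general, if the relative gap $\varepsilon=\max_k\alpha_k/\min_k\beta_k$ is less
than one, then $\EE$ contains a symmetric pair of intervals with $\kappa=1/\varepsilon$.
Consequently,
\begin{equation}\label{small}
\max\{e^h,\chi\}\le\sqrt{(1+\varepsilon)/(1-\varepsilon)} .
\end{equation}

The following theorem is a version, for our sets, of the Totik--Widom bound of
Christiansen, Simon and Zinchenko \cite[Theorem~3.10]{CSZ}; see also \cite{DZ} for
semi-regular sets and \cite{PY} for the analogous effect of mass points on orthogonal
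polynomials. We claim no novelty for the method, which is that of \cite{CSZ}. We give
a proof because we need isolated points and a matching lower bound.

\begin{theorem}\label{thm:poly}
Let $\Sigma=\EE\cup\{\sigma_1,\dots,\sigma_\ell\}$, where the $\sigma_k$ are distinct
and lie in $(0,\alpha_2)$ in the extreme case, or in $(-\alpha_1,\alpha_2)\setminus\{0\}$
in the interior case. Put $\Delta=\sum_{k=1}^\ell g(1/\sigma_k)$. Then, for $j\ge1$,
\[
\RR_j(\Sigma)=\frac1{\cosh(j\gamma-\Delta_j)},
\]
where $0\le\Delta_j\le\min\{j\gamma,\,h+\Delta\}$ and
$\liminf_{j\to\infty}\Delta_j\ge\Delta$.
\end{theorem}

\begin{proof}
Let $R=\RR_j(\Sigma)\in(0,1]$ be attained by the real polynomial $p\in\Pi_j$. Then
$q(\mu)=\mu^jp(1/\mu)$ minimizes $\max_{\Sigma^{-1}}|\mu|^{-j}|q(\mu)|$ among the monic
polynomials of degree $j$. By the weighted alternation theorem (see, e.g.,
\cite[Theorem~2.1]{CSZ2}), there are points $\xi_0<\dots<\xi_j$ in $\Sigma^{-1}$ with
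\begin{equation}\label{altern}
q(\xi_l)=(-1)^{j-l}R\,|\xi_l|^j .
\end{equation}
For $-1<y<1$, the polynomial $q(\mu)-yR\mu^j$ has the same signs as $q$ at these points.
Its zeros are thus real and simple, with one zero $\zeta_l(y)$ in each interval
$(\xi_{l-1},\xi_l)$. With $f(\mu)=p(1/\mu)/R$, we obtain
\[
f(\mu)-y=\left(\frac1R-y\right)\prod_{l=1}^j\frac{\mu-\zeta_l(y)}{\mu},
\]
and hence, by \eqref{potential},
\[
\int\log|f-y|\,dw=\log\left(\frac1R-y\right)+\sum_{l=1}^jg(\zeta_l(y))-j\gamma .
\]
Set $y=\cos\vartheta$ and average over $0<\vartheta<\pi$. For real $u$, the average of
$\log|u-\cos\vartheta|$ equals $\arcosh\max\{1,|u|\}-\log2$. Since $|f|\le1$ on
$\EE^{-1}$, Tonelli's theorem gives
\begin{equation}\label{jensen}
\arcosh\frac1R=j\gamma-\Delta_j,\qquad
\Delta_j:=\frac1\pi\int_0^\pi\sum_{l=1}^jg(\zeta_l(\cos\vartheta))\,d\vartheta\ge0 .
\end{equation}

For fixed $y$, the zeros $\zeta_l(y)$ lie in the convex hull of $\Sigma^{-1}$, and any
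two are strictly separated by a point of $\Sigma^{-1}$. Zeros in $\EE^{-1}$ contribute
nothing to the sum in \eqref{jensen}. In the interior case, the gap
$(-1/\beta_1,1/\beta_2)$ contains at most one zero, which contributes at most $h$.
The rest of the convex hull consists of $\ell$ half-open intervals, each joining a point
$1/\sigma_k$, which it contains, to the next point of $\Sigma^{-1}$ in the direction of
$\EE^{-1}$. Such an interval contains at most one zero, which contributes at most
$g(1/\sigma_k)$. This proves $\Delta_j\le h+\Delta$.

For the lower bound, choose small disjoint closed intervals $I_k$ centered at the points
$1/\sigma_k$ and avoiding $\EE^{-1}\cup\{0\}$. Let $I$ be the left or right half of some
$I_k$, and let $g_I$ be the Green's function for $\EE^{-1}\cup I$. The maximum principle
gives $g_I(0)<\gamma$. If $|f|\le1$ on $I$, the derivation of \eqref{jensen} applies to
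$\EE^{-1}\cup I$ and shows that $j\gamma-\Delta_j\le jg_I(0)$. This is impossible for
large $j$, as $\Delta_j$ is bounded. For large $j$, each $I_k$ therefore contains points
$u<1/\sigma_k<v$ at which $|f|>1$, whereas $|f(1/\sigma_k)|\le1$.

By the open mapping theorem, $f$ takes values in $(-1,1)$ at complex points arbitrarily
near $1/\sigma_k$. These points are among the $\zeta_l(y)$, so they are real. Hence
$\{\mu\in\mathbb{R}:|f(\mu)|<1\}$ has a component inside $(u,v)$. On it $f'\ne0$, because
the $\zeta_l(y)$ are simple, and so $f$ maps it onto $(-1,1)$. Thus every $I_k$ contains
a zero $\zeta_l(y)$ for every $y$, and $\Delta_j\ge\sum_k\min_{I_k}g$ for large $j$.
Shrinking the intervals $I_k$ completes the proof.
\end{proof}

\subsection{The convergence bounds}\label{subsec:main}
Theorems~\ref{thm:encl}--\ref{thm:poly} lead to our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{assume} and \eqref{cond}. Then \eqref{correction} has a unique solution,
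and for every $j\ge1$ the MINRES residual satisfies both
\begin{equation}\label{bound1}
\frac{\|\rin\|}{\|r_1\|}\le\RR_j(\widetilde\EE)
\end{equation}
and
\begin{equation}\label{bound2}
\frac{\|\rin\|}{\|r_1\|}
\le\frac1{\cosh\bigl(\max\{0,\;j\gamma-h-\chi\log\Gamma\}\bigr)}
\le2e^{h}\,\Gamma^{\chi}\,e^{-j\gamma}.
\end{equation}
Here $\Gamma$ is given by \eqref{omegaE}--\eqref{Gamma}, while $\gamma$, $h$ and $\chi$
depend only on $\EE$. In the extreme case, $h=0$ and $\chi=1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:encl} shows that $B$ is nonsingular and, with \eqref{minmax}, proves
\eqref{bound1}. It also shows that Theorem~\ref{thm:poly} applies to
$\Sigma=\EE\cup\spec B$. In the extreme case, Theorem~\ref{thm:encl} and \eqref{greenE} give
\[
\Delta\le\sum_{i=1}^mg(1/\hat\sigma_i)=\log\Gamma .
\]
In the interior case, Theorem~\ref{thm:det} gives
\[
\Delta\le\chi\sum_{\sigma\in\spec B}g_0(1/\sigma)\le\chi\log\Gamma .
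\]
In both cases $j\gamma-\Delta_j\ge\max\{0,j\gamma-h-\chi\log\Gamma\}$, and \eqref{bound2}
follows from \eqref{minmax}.
\end{proof}

For the standard choice of parameters, the bounds can be compared directly with
Theorem~\ref{thm:huang}.

\begin{corollary}\label{cor:standard}
Assume \eqref{standard} and $\tilde\alpha:=\alpha\cos^2\phi_1-\eta\sin^2\phi_1>0$.
Let $\kappa=\beta/\alpha$ and $\tilde\kappa=\beta/\tilde\alpha$.

{\rm(i)} If $\lambda_{m+1},\dots,\lambda_n$ lie on one side of $\tau$, then
\[
\frac{\|\rin\|}{\|r_1\|}\le2\min\left\{
\left(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\right)^{j},\;
\Gamma\left(\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}\right)^{j}\right\},\qquad
\omega_i^2=\frac{\kappa(\alpha+\eta)\sin^2\phi_i}{\beta-\alpha+(\alpha+\eta)\sin^2\phi_i}.
\]

{\rm(ii)} If they lie on both sides of $\tau$, then, with $\omega_i$ as in \eqref{introbound},
\begin{equation}\label{corI}
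\frac{\|\rin\|}{\|r_1\|}\le2\min\left\{
\left(\frac{\tilde\kappa-1}{\tilde\kappa+1}\right)^{\lfloor j/2\rfloor},\;
\Gamma^{\kappa/\sqrt{\kappa^2-1}}\left(\frac{\kappa-1}{\kappa+1}\right)^{(j-1)/2}\right\}.
\end{equation}
\end{corollary}

\begin{proof}
The first term in each minimum is the Chebyshev estimate of $\RR_j(\widetilde\EE)$
\cite[Section~3.1]{Greenbaum}. The second is \eqref{bound2} combined with
\eqref{greenE} or \eqref{greenS}.
\end{proof}

\begin{remark}
We have $\tilde\alpha=\alpha-(\alpha+\eta)\sin^2\phi_1\ge\alpha-\delta_m$. Hence the
hypothesis of Theorem~\ref{thm:huang} implies ours, and $\tilde\kappa<\kappa_\delta$
whenever that theorem applies and $\phi_1>0$. The first terms in
Corollary~\ref{cor:standard} thus already improve on it. Moreover, the admissible angles
no longer shrink as $\kappa$ grows. They always include $[0,\pi/4]$, and they exhaust
$[0,\pi/2)$ as $\eta/\alpha\to0$. If $\tau$ lies to the left of the spectrum, one can take
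$\eta_1=0$, and \eqref{cond} reduces to $\phi_1<\pi/2$.
\end{remark}

\begin{remark}
Bound \eqref{bound2} is the bound for exact deflation, delayed by
$\chi\gamma^{-1}\log\Gamma$ steps. The delay does not depend on the stopping tolerance.
Each angle contributes to it separately, and a zero angle contributes nothing. This suits
JD-V, where the selected Ritz vectors may have very different accuracies.
\end{remark}

\section{Sharpness of the bounds}\label{sec:4}
We first show that Theorem~\ref{thm:det} is an equality for suitable data. By taking direct
sums of triples, it suffices to treat one angle.

\begin{lemma}\label{lem:equality}
Consider the interior case with $m=1$ and an angle $\phi$ satisfying \eqref{cond}. There
are $d\in\{-\eta_1,\eta_2\}$ and a symmetric matrix $\widehat D$ of order two with
eigenvalues $-\alpha_1,\alpha_2$ such that the coefficient matrix of the triple
$(d,\widehat D,[\sin\phi,0])$ has distinct eigenvalues and attains equality in \eqref{LT}.
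\end{lemma}

\begin{proof}
Let $d$ attain the maximum in \eqref{omegaI}, and put $\psi=\artanh\omega_1$. For a scalar
$U\in[-1,1]$, define $\widehat D$ by \eqref{dilation}, and define $\widehat B$ and the real
matrix $M$ as in \eqref{defM}, with $L=d$ and $F=\sin\phi$. They depend continuously on $U$.
The derivation of \eqref{identity} uses only that $J$ is unitary and $\widehat B$ is
nonsingular. Since $F^*QF=\omega_1^2$, it gives
\[
M_{21}^2=(1-M_{22}^2)\cosh^2\psi,\qquad\text{and hence}\qquad|M_{22}|\le1 .
\]
For $U=\pm1$, the matrix $M$ is diagonal with $M_{22}=\mp1$, and Theorem~\ref{thm:det},
applied to $\widehat B$, shows that $|M_{11}|\le\cosh2\psi$. By the intermediate value
theorem, there is a $U$ for which $M_{11}=-M_{22}\cosh2\psi$. For this $U$, define $\psi'$ by
$\sinh\psi'=-M_{22}\sinh\psi$, so that $|\psi'|\le\psi$. Then
\[
\tr M=2\sinh\psi\sinh\psi',\qquad\det M=-\cosh^2\psi-\sinh^2\psi' .
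\]
The eigenvalues of $M$ are therefore $\cosh(\psi+\psi')$ and $-\cosh(\psi-\psi')$. The
left-hand side of \eqref{LT} equals $(\psi+\psi')+(\psi-\psi')=\log\Gamma$.
\end{proof}

Now fix $\EE$, $\eta_1$, $\eta_2$, $m$ and numbers $\pi/2\ge\phi_1\ge\dots\ge\phi_m\ge0$.
Let $W_j$ be the supremum of $\|\rin\|/\|r_1\|$, with $\|\rin\|$ as in \eqref{minmax}, over
all $n>m$, all $A$ satisfying \eqref{assume}, all $\widetilde X_m$ whose $i$th largest angle
is at most $\phi_i$ for each $i$, and all nonzero $r_1\perp\widetilde X_m$. The bounds of
Theorem~\ref{thm:main} increase with the angles, so they apply to $W_j$.

\begin{theorem}\label{thm:sharp}
{\rm(i)} If \eqref{cond} fails, then $W_j=1$ for all $j$.

{\rm(ii)} If \eqref{cond} holds, $m\ge j+1$ and $\phi_1=\dots=\phi_{j+1}$, then
$W_j=\RR_j(\widetilde\EE)$.

{\rm(iii)} If \eqref{cond} holds, then
\begin{equation}\label{twosided}
2\Gamma\le\liminf_{j\to\infty}e^{j\gamma}W_j\le\limsup_{j\to\infty}e^{j\gamma}W_j
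\le2e^h\Gamma^\chi .
\end{equation}
In particular, $\lim_{j\to\infty}e^{j\gamma}W_j=2\Gamma$ in the extreme case.
\end{theorem}

\begin{proof}
We construct direct sums of triples, for which the angles and the spectra of the coefficient
matrices are the unions of those of the summands. Any eigenvalue in $\EE$ can be added to $B$
without a new angle, by appending it to $D$ and appending a zero column to $F$. Likewise, $m$
can be increased by appending zero rows to $F$ and zero eigenvalues to $L$. The scalar triples
$(-\eta_1,\alpha_2,\sin\phi)$ and, in the interior case, $(\eta_2,-\alpha_1,\sin\phi)$ have
coefficient matrices
\begin{equation}\label{scalar}
\alpha_2\cos^2\phi-\eta_1\sin^2\phi\qquad\text{and}\qquad
-\alpha_1\cos^2\phi+\eta_2\sin^2\phi .
\end{equation}

(i) One of the numbers \eqref{scalar} vanishes for some $\phi\le\phi_1$. Choose
$\widetilde Y_m^*r_1$ in the null space of the resulting $B$.

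(ii) By the alternation theorem, $\RR_j(\widetilde\EE)$ equals the value of $\RR_j$ on some
$j+1$ points of $\widetilde\EE$. Each of these points either lies in $\EE$ or equals one of the
numbers \eqref{scalar} for some $\phi\le\phi_1$. They can therefore all be made eigenvalues of
$B$. For a right-hand side attaining \eqref{minmax}, we get $W_j\ge\RR_j(\widetilde\EE)$, and
\eqref{bound1} gives the reverse inequality.

(iii) The upper bound is \eqref{bound2}. For the lower bound, take one summand for each
$\phi_i>0$: the triple $(-\eta_1,\alpha_2,\sin\phi_i)$ in the extreme case, and the triple of
Lemma~\ref{lem:equality} in the interior case. By \eqref{greenE}, or by $g\ge g_0$, the sum of
$g(1/\sigma)$ over all their eigenvalues $\sigma$ is at least $\log\Gamma$.

We next make the eigenvalues outside $\EE$ distinct. Each summand has the form
$(d,D',(\sin\phi)e_1^*)$, where $e_1$ is the first coordinate vector. A number $\sigma\notin\EE$
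is an eigenvalue of its coefficient matrix if and only if
\[
\det\bigl(D'-\sigma I+(d-\sigma)(\tan^2\phi)\,e_1e_1^*\bigr)=0 .
\]
This determinant is affine in $\tan^2\phi$ and nonzero at $\phi=0$, so it vanishes for at most
one $\phi$. Given $\epsilon>0$, we can thus decrease the angles slightly, one after another, so
that the eigenvalues $\sigma_1,\dots,\sigma_\ell$ outside $\EE$ are distinct and
$\Delta=\sum_kg(1/\sigma_k)\ge\log\Gamma-\epsilon$.

Let $\Sigma=\EE\cup\{\sigma_1,\dots,\sigma_\ell\}$. For each $j$, add to $B$ those of the points
$1/\xi_l$ from \eqref{altern} that lie in $\EE$. Then $\RR_j(\spec B)=\RR_j(\Sigma)$, and so
$W_j\ge\RR_j(\Sigma)$. Theorem~\ref{thm:poly} yields
$\liminf_je^{j\gamma}W_j\ge2e^{\Delta}\ge2\Gamma e^{-\epsilon}$. Let $\epsilon\to0$.
\end{proof}

\begin{remark}
By (ii), no bound that involves the angles only through $\phi_1$ and holds for all $m$ can
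improve on \eqref{bound1}. By (iii), the factor $e^{-\gamma}$ in \eqref{bound2} is optimal. In
the interior case, the two ends of \eqref{twosided} differ by the factor $e^h\Gamma^{\chi-1}$,
which by \eqref{small} is $1+O(\varepsilon)$ for bounded $\Gamma$ as the relative gap
$\varepsilon$ tends to zero. We do not determine $W_j$ for general finite $j$ and $m$.
\end{remark}

\begin{remark}
The definition of $W_j$ allows any right-hand side, whereas in JD-V it is a Ritz residual.
This makes no difference if one additional Ritz vector is allowed. Take an example with matrix
$A$, basis $\widetilde X_m$ and right-hand side $b\perp\widetilde X_m$, and choose the basis so that
$\widetilde X_m^*A\widetilde X_m$ is diagonal. For $\epsilon>0$, put
\[
A_\epsilon=\begin{bmatrix}\tau&\epsilon b^*\\\epsilon b&A\end{bmatrix},\qquad
\widetilde X_{m+1}=\begin{bmatrix}1&0\\0&\widetilde X_m\end{bmatrix}.
\]
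The columns of $\widetilde X_{m+1}$ are Ritz vectors of $A_\epsilon$ from their span. The first
has Ritz value $\tau$ and residual $[0,\epsilon b^*]^*$. The resulting JD-V equation has the same
matrix $B$, and hence the same relative MINRES residuals, as the example. As $\epsilon\to0$, the
eigenvalues tend to those of $A$ together with $\tau$, and the angles tend to those of the example
together with a zero angle, which does not change $\Gamma$. The examples in
Theorem~\ref{thm:sharp} are therefore limits of genuine JD-V correction equations.
\end{remark}

\section{A numerical example}\label{sec:5}
We evaluate the bounds for the interior problem of \cite[Experiment~3.7]{Huang}, in which $m=50$,
$\eta=0.005$, $\alpha=0.05$ and $\beta=5$. Theorem~\ref{thm:huang} applies for $\phi_1$ up to about
$3.3^\circ$, and Corollary~\ref{cor:standard} for $\phi_1$ up to about $72.5^\circ$.
Table~\ref{tab} lists the first step at which each bound falls below $10^{-4}$. The entries are
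values of the formulas, not measured iteration counts.

\begin{table}[ht]
\centering
\caption{Number of MINRES steps that guarantee a relative residual of $10^{-4}$.}\label{tab}
\medskip
\begin{tabular}{lccc}\toprule
Canonical angles&Theorem~\ref{thm:huang}&\eqref{corI}, first term&\eqref{corI}, second term\\\midrule
$\phi_i=0$ for all $i$&992&992&992\\
$\sin\phi_i=0.05$ for all $i$&3992&994&1492\\
$\phi_1=60^\circ$, $\phi_i=0$ for $i>1$&not applicable&5660&1266\\\bottomrule
\end{tabular}
\end{table}

The two new bounds complement each other. At this tolerance, the first is better for many small
angles, and the second for one poor direction. For fixed angles with $\phi_1>0$, the second is
always the better one at sufficiently small tolerances.

\section{Conclusions}\label{sec:6}
We have shown that, under condition \eqref{cond}, MINRES for the correction equation of JD-V retains
the convergence factor of exact deflation. The condition is independent of the outer ends of the
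spectrum and is necessary in the worst case. The errors in the Ritz vectors contribute only a
prefactor determined by the product $\Gamma$ over the canonical angles. This prefactor is
asymptotically exact for extreme clusters, and exact up to the factor $e^h\Gamma^{\chi-1}$ for
interior ones. We have also found the best bound that uses only the largest angle and holds for all
cluster sizes. The interior analysis rests on the sharp inequality \eqref{LT}, which applies to the
compression of a Hermitian matrix to the complement of any subspace satisfying \eqref{cond}.
The influence of preconditioning and the convergence of the outer iterations are left for future work.

\end{document}
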